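\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{condM}{Condition (M)}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ed}{\operatorname{Exp}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\db}{\mathrm{db}}
\newcommand{\slb}{\mathrm{sb}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

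\title{Variance bounds for moment estimators of the extremal index\\ of Markov chains with a random walk tail chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-based moment estimators of Bücher and Jennessen for the extremal index $\theta$ have asymptotic variances that depend on an unknown family of cluster distributions. We bound these variances over all stationary series whose extremal clusters are generated by a multiplicative random walk, which is the standard situation for first-order Markov chains. Within this class, the max-autoregressive process gives the smallest variance for every $\theta$ and every monotone moment function. For the root and CFG-estimators the worst case is found exactly, and is approached by a queue in heavy traffic. For instance, the sliding blocks pseudo likelihood estimator has asymptotic variance below $2\theta^2$, and the constant $2$ is optimal. In terms of the linearized variance, one root estimator is within $4\%$ (disjoint blocks) or $8\%$ (sliding blocks) of being minimax among all moment estimators. The CFG-estimator improves on pseudo likelihood throughout the class for $\theta$ in an explicit neighbourhood of one. For second-order Markov chains there is no such neighbourhood.
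\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Large values of a stationary time series often arrive in clusters. The extremal index $\theta$ of \cite{Lea83} summarizes this effect, and under mild conditions $1/\theta$ is the mean cluster size. The precision with which $\theta$ can be estimated depends on finer properties of the clusters. This makes it hard to compare estimators, and to attach standard errors to them.

Let $(X_t)_{t\in\Z}$ be stationary with continuous c.d.f.\ $F$ and extremal index $\theta\in(0,1]$, and put $U_t=F(X_t)$. Then
\[
Z_{1:b}=b\{1-\max(U_1,\dots,U_b)\}
\]
converges in distribution, as $b\to\infty$, to the exponential law $\Ed(\theta)$ with rate $\theta$. \cite{Nor15} and \cite{BB18} fit this law to rank-based versions of $Z_{1:b}$ by pseudo maximum likelihood (PML). \cite{BJ20}, abbreviated BJ below, use the method of moments instead and prove asymptotic normality of the resulting CFG-, madogram and root estimators. They evaluate the variances for $\theta=1$ and for the max-autoregressive (ARMAX) process. In that model the CFG-estimator is better than the PML-estimator if $\theta$ is close to one. For other models with $\theta<1$, the variance formulas contain an unknown function, and it is not clear how representative the ARMAX calculation is.

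All four models in the simulation study of BJ are first-order Markov chains. After a large value, such a chain typically moves like a multiplicative random walk, the tail chain \citep{Smi92,Per94,Seg07,JS14}. We assume this structure, in the form of Condition~(M) below, and impose no restriction on the step distribution. The cluster law enters the variances through a single function $d$ on $(0,1]$, where $d(1)$ is the squared coefficient of variation of the cluster size. Our main result is that
\begin{equation}\label{eq:main}
1-\theta\;\le\; d(z)\;\le\;(1-\theta)(4-z),\qquad 0<z\le1 .
\end{equation}
The ARMAX process attains the lower bound for every $\theta$, and the factor $4-z$ cannot be lowered at any $z$. Under Condition~(M), this has the following consequences.
\begin{enumerate}
\item The ARMAX variances of BJ are lower bounds for the whole class. Moreover, the CFG-estimator beats the PML-estimator only for values of $\theta$ at which it does so in the ARMAX model.
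\item The CFG-estimator does beat the PML-estimator whenever $\theta\ge0.925$ (disjoint blocks) or $\theta\ge 0.965$ (sliding blocks).
\item The worst case relative variances are explicit. For sliding blocks they equal $16\log2-6\approx5.09$ for the CFG-estimator, $2$ for the PML-estimator and $3/2$ for the root estimator with $p=1/2$. Conservative confidence intervals therefore need no variance estimation.
\item No moment function has a worst case linearized relative variance below $1.93$ (disjoint blocks) or $1.39$ (sliding blocks). This addresses, for moment estimators and in a worst case sense, the question of BJ about the smallest achievable variance.
\end{enumerate}
Both bounds in \eqref{eq:main} fail for second-order Markov chains, at every $\theta\in(0,1)$.

The closest earlier work describes the clusters of a given chain. \cite{Roo88}, \cite{Per94} and \cite{RZ13} derive limits of exceedance point processes. \cite{Smi92} and \cite{HM97} compute $\theta$ by Wiener--Hopf methods. We use these ideas, together with the time change formula of \cite{BS09}, to express $d$ through the suprema of two independent random walks. The upper bound then comes from an inequality for such a pair of suprema, Lemma~\ref{lem:key}. The role of $d(1)$ in the variance of blocks estimators is known from \cite{Rob09} and \cite{RSF09}, and the latter estimate it from the data. We are not aware of earlier bounds of the form \eqref{eq:main}, even for $z=1$.

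Section~\ref{sec:def} recalls the estimators. Section~\ref{sec:prelim} gives their variances in a unified form and states Condition~(M). The main results are in Section~\ref{sec:res}. Section~\ref{sec:ex} treats the queue and the second-order chains, and Section~\ref{sec:con} concludes. Proofs are collected in Appendices~\ref{app:a} and~\ref{app:b}. We write $\wedge$ and $\vee$ for minimum and maximum, and $x_+=x\vee0$.

\section{Definition of estimators}\label{sec:def}

Given $X_1,\dots,X_n$, choose a block length $b=b_n$ and put $k_n=\lfloor n/b\rfloor$. Let $M_i$ run through the maxima of the $k_n$ disjoint blocks of length $b$ (written $\m=\db$), or of the $n-b+1$ sliding blocks ($\m=\slb$). Set
\[
\hat Z_i=b\{1-\hat F_n(M_i)\},\qquad \hat F_n(x)=\frac1{n+1}\sum_{t=1}^n\I(X_t\le x).
\]
For a moment function $f$ on $(0,\infty)$, the estimator $\hat\theta$ matches the average of the $f(\hat Z_i)$ with the mean of $f$ under $\Ed(\hat\theta)$. BJ consider the root estimators, $f(x)=x^{1/p}$ with $p>0$, the CFG-estimator, $f(x)=\log x$, and the madogram estimator, $f(x)=e^{-x}$. The PML-estimator is the case $p=1$, and we label the CFG-estimator by $p=\infty$.

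It is convenient to describe $f$ by the weight
\begin{equation}\label{eq:psi}
\psi(u)=\frac{f'(u/\theta)e^{-u}}{\int_0^\infty vf'(v/\theta)e^{-v}\dd v},\qquad u>0 .
\end{equation}
We call a function $\psi$ \emph{admissible} if
\[
\int_0^\infty (e^u-1)^{1/2}|\psi(u)|\dd u<\infty\qquad\text{and}\qquad\int_0^\infty u\psi(u)\dd u=1 ,
\]
and then put $\varphi(u)=\int_u^\infty\psi(v)\dd v$, so that $\int_0^\infty\varphi=1$. A monotone $f$ gives $\psi\ge0$. The root and CFG-estimators have
\[
\psi_p(u)=u^{1/p-1}e^{-u}/\Gamma(1+1/p),\qquad p\in(0,\infty],
\]
and the madogram estimator has $\psi(u)=(1+1/\theta)^2e^{-(1+1/\theta)u}$. All of these weights are admissible and nonnegative.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{The variance functional}

Fix $z\in(0,1]$. Count the exceedances of the levels $1-x/n$ and $1-zx/n$ by $(U_t)$ in a stretch of intermediate length $r_n=o(n)$, given that the first count is positive. As in BJ, the limit law of the two counts is denoted by $\pi_2^{(z)}$. For $(\xi_1,\xi_2)\sim\pi_2^{(z)}$, define
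\begin{equation}\label{eq:d}
d(z)=\frac{\theta^2\E[\xi_1\xi_2]-\theta\E[\xi_1\I(\xi_2>0)]}{z}.
\end{equation}
In the situations considered here $\E[\xi_1]=1/\theta$, so $d(1)=\theta^2\Var(\xi_1)$. Let
\[
g_\db(u)=e^u,\qquad g_\slb(u)=2\int_0^1se^{su}\dd s .
\]
For admissible $\psi$, put
\begin{equation}\label{eq:V}
V_\m(\psi)=v_\m(\psi)+\int_0^1d(z)\,w_\psi(z)\dd z,
\end{equation}
where
\[
v_\m(\psi)=\int_0^\infty\{g_\m(u)-1\}\varphi(u)^2\dd u,\qquad
w_\psi(z)=2z\int_0^\infty y^2\psi(zy)\psi(y)\dd y .
\]
The next lemma restates Theorems 4.1--4.3 of BJ. Their assumptions, Conditions 3.1--3.4 in that paper, concern mixing, moments, bias and the block length. They are recalled in the proof of Proposition~\ref{prop:reg}.

\begin{lem}\label{lem:V}
Let $\hat\theta$ be the CFG-, madogram or a root estimator, with weight $\psi$. Under the assumptions of the corresponding theorem of BJ, $\sqrt{k_n}(\hat\theta/\theta-1)$ converges in distribution to $\mathcal N(0,V_\m(\psi))$.
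\end{lem}

We call $V_\m(\psi)$ the relative variance. For other moment functions it is the variance produced by the same linearization. We do not prove a limit theorem for those, and statements about general $\psi$ refer to the functional \eqref{eq:V}.

\begin{rem}
Formula \eqref{eq:V} is derived from the limits in the appendices of BJ. It differs in two places from the theorem statements in the version we used, evidently because of misprints. In their Theorem~4.3, the factor $z^{1/p-1}$ should multiply both terms of the numerator, as it does for the values in their Example~4.4. In their Theorem~4.2, the difference between the disjoint and sliding variances lacks the delta method factor $(1+\theta)^4$.
\end{rem}

\subsection{Random walk tail chains}

Let $W_t=1/(1-U_t)$, which is standard Pareto. Suppose that, for each $t\ge0$, the law of $(W_s/W_0)_{0\le s\le t}$ given $W_0>w$ converges as $w\to\infty$. By \citet[Sections 2 and 3]{BS09}, the convergence extends to negative times. The limit $(\Theta_t)_{t\in\Z}$ is the spectral tail process. For measurable $H\ge0$ and $i\in\Z$, it satisfies the time change formula
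\begin{equation}\label{eq:tc}
\E\big[H\big((\Theta_{t-i})_t\big)\I(\Theta_{-i}>0)\big]=\E\big[H\big((\Theta_t/\Theta_i)_t\big)\Theta_i\big].
\end{equation}
The tail process is $Y_t=Y_0\Theta_t$, where $Y_0$ is standard Pareto and independent of $(\Theta_t)$.

Let $\Pi_0=1,\Pi_1,\Pi_2,\dots$ be the nonzero terms of $\Theta_0,\Theta_1,\dots$ in their order, continued by zeros if there are only finitely many.

\begin{condM}~
\begin{enumerate}
\item[(i)] The spectral tail process exists.
\item[(ii)] In distribution, $(\Pi_j)_{j\ge0}=(A_1\cdots A_j)_{j\ge0}$ for i.i.d.\ copies $A_j$ of a random variable $A\ge0$.
\item[(iii)] The tail process describes the clusters. That is, $\Theta_t\to0$ a.s.\ as $|t|\to\infty$, the event $\mathcal E=\{\sup_{t<0}Y_t\le1\}$ has probability $\theta$, and $\pi_2^{(z)}$ is the conditional law of $\big(\sum_t\I(Y_t>1),\sum_t\I(Y_t>1/z)\big)$ given $\mathcal E$.
\end{enumerate}
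\end{condM}

Item (iii) is not specific to Markov chains. By \citet[Section 4]{BS09}, it follows from (i) and the anticlustering condition
\begin{equation}\label{eq:ac}
\lim_{j\to\infty}\limsup_{n\to\infty}\Prob\Big(\max_{j\le|t|\le r_n}W_t>nx\,\Big|\,W_0>nx\Big)=0,\qquad x>0,
\end{equation}
if $r_n=o(n)$ and the strong mixing coefficients satisfy $(n/r_n)\alpha(\ell_n)\to0$ for some $\ell_n=o(r_n)$.

Item (ii) is the Markov assumption. Zeros are deleted in order to include chains that switch between the upper and the lower tail. For a real-valued chain with tail index $\iota$ and tail chain $(C_t)$ as in \citet[Theorem 2.3]{Seg07}, started at $C_0=1$, one has $\Theta_t=(C_t)_+^\iota$. The positive terms then form a multiplicative random walk by the strong Markov property. In particular, (i) and (ii) hold for the ARMAX, ARCH, squared ARCH and Markovian copula models simulated by BJ. The ARMAX process satisfies all of Condition~(M) with $A\equiv1-\theta$.

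Formula \eqref{eq:tc} implies $\E[A]\le1$; see Lemma~\ref{lem:two}. The adjoint step $\tilde A\ge0$ \citep{Seg07} is defined by
\begin{equation}\label{eq:adj}
\E[h(\tilde A)\I(\tilde A>0)]=\E[A\,h(1/A)\I(A>0)],\qquad h\ge0,
\end{equation}
with the remaining mass at zero. Note that $\E[\tilde A]=\Prob(A>0)\le1$. Let $(\tilde\Pi_j)_{j\ge0}$ be a multiplicative random walk with $\tilde\Pi_0=1$ and steps distributed as $\tilde A$, independent of $(\Pi_j)_{j\ge 0}$. Put
\[
S=\sup_{j\ge0}\Pi_j,\qquad\tilde S=\sup_{j\ge0}\tilde\Pi_j,\qquad\kappa=\Prob(S>1)\vee\Prob(\tilde S>1).
\]

\section{Main results}\label{sec:res}

We begin with an exact formula. It splits $d$ into the ARMAX value $1-\theta$ and three nonnegative terms.

\begin{thm}\label{thm:rep}
Under Condition~(M), for $z\in(0,1]$ and $t=1/z$,
\[
d(z)=1-\theta+\E[S\wedge t\tilde S-S\wedge t]+\E[\tilde S\wedge tS-\tilde S\wedge t]+\E[S\wedge\tilde S\wedge t-1].
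\]
\end{thm}

The suprema $S$ and $\tilde S$ often have infinite means. Nevertheless, the three terms have universal bounds.

\begin{thm}\label{thm:bound}
Under Condition~(M), for every $z\in(0,1]$,
\[
1-\theta\;\le\;d(z)\;\le\;1-\theta+\kappa(3-z)\;\le\;(1-\theta)(4-z).
\]
The first inequality is an equality if and only if $\Prob(A>1)=0$ or $\Prob(0<A<1)=0$. The supremum of $d(z)/(1-\theta)$ over all series with $\theta<1$ that satisfy Condition~(M) equals $4-z$.
\end{thm}

In particular, the squared coefficient of variation of the cluster size lies between $1-\theta$ and $3(1-\theta)$. This also bounds the variances in \citet[Corollary 4.3]{RSF09}, which depend on the clusters only through $\theta$ and $d(1)$. For the moment estimators, define
\[
\underline c(\psi)=\int_0^1w_\psi(z)\dd z,\qquad\overline c(\psi)=\int_0^1(4-z)w_\psi(z)\dd z .
\]

\begin{thm}\label{thm:var}
Let $\psi\ge0$ be admissible and $\m\in\{\db,\slb\}$. Under Condition~(M),
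\[
v_\m(\psi)+(1-\theta)\,\underline c(\psi)\;\le\;V_\m(\psi)\;\le\;v_\m(\psi)+(1-\theta)\,\overline c(\psi).
\]
The ARMAX process attains the lower bound for each $\theta\in(0,1]$. For fixed $\psi$, the supremum of $V_\m(\psi)$ over all series that satisfy Condition~(M) equals $v_\m(\psi)+\overline c(\psi)$.
\end{thm}

The suprema in both theorems are approached by the first-order Markov chains of Section~\ref{sec:queue}, which meet all regularity conditions of BJ.

\begin{ex}\label{ex:table}
For $\psi=\psi_p$ and $s=1/p$, a gamma integral gives
\[
w_{\psi_p}(z)=\frac{2\,\Gamma(2s+1)}{\Gamma(s+1)^2}\,\frac{z^s}{(1+z)^{2s+1}} .
\]
For $p=1/2$, $1$ and $\infty$ this equals $12z^2/(1+z)^5$, $4z/(1+z)^3$ and $2/(1+z)$, respectively. Elementary integration leads to Table~\ref{tab}. The values $v_\m$ are the variances at $\theta=1$, and agree with Example~4.4 of BJ.
\end{ex}

\begin{table}[ht]
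\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
\hline\hline
 & Root, $p=1/2$ & PML, $p=1$ & CFG, $p=\infty$\\
\hline
$v_\db$ & $15/16$ & $1/2$ & $\pi^2/6-2\log2$\\
$v_\slb$ & $7/16$ & $4\log2-5/2$ & $6\log2-4$\\
$\underline c$ & $5/16$ & $1/2$ & $2\log2$\\
$\overline c$ & $17/16$ & $9/2-4\log2$ & $10\log2-2$\\
\hline
$\sup V_\db$ & $2$ & $5-4\log2\approx2.23$ & $\pi^2/6+8\log2-2\approx5.19$\\
$\sup V_\slb$ & $3/2$ & $2$ & $16\log2-6\approx5.09$\\
\hline\hline
\end{tabular}
\caption{Constants in Theorem~\ref{thm:var}, and exact worst case relative variances under Condition~(M).}\label{tab}
\end{table}

The CFG- and PML-estimators can be compared more closely than their separate bounds suggest, because $w_{\psi_\infty}-w_{\psi_1}$ is positive. Their variances at $\theta=1$ differ by
\[
\delta_\db=\tfrac12+2\log2-\tfrac{\pi^2}6,\qquad\delta_\slb=\tfrac32-2\log2 .
\]

\begin{cor}\label{cor:cfg}
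Assume Condition~(M).
\begin{enumerate}
\item[(a)] If $1-\theta\ge\delta_\m/(2\log2-1/2)$, then $V_\m(\psi_\infty)\ge V_\m(\psi_1)$, and this threshold is optimal. It covers $\theta\le0.727$ for disjoint blocks and $\theta\le0.871$ for sliding blocks.
\item[(b)] If $1-\theta<\delta_\m/(14\log2-13/2)$, then $V_\m(\psi_\infty)<V_\m(\psi_1)$. This covers $\theta\ge0.925$ for disjoint blocks and $\theta\ge0.965$ for sliding blocks.
\end{enumerate}
\end{cor}

\begin{rem}\label{rem:ci}
Let $\hat\theta$ be the sliding blocks PML-estimator, and assume Condition~(M) and the conditions of Lemma~\ref{lem:V}. Let $u_\alpha$ be the standard normal $(1-\alpha/2)$-quantile. By Theorem~\ref{thm:var} and Slutsky's lemma, the interval with endpoints
\[
\hat\theta\,\exp\Big(\pm u_\alpha k_n^{-1/2}\big\{2-(9/2-4\log2)(\hat\theta\wedge1)\big\}^{1/2}\Big)
\]
has asymptotic coverage at least $1-\alpha$. The ratio of the two bounds in Theorem~\ref{thm:var} is largest as $\theta\to0$. Hence this interval is asymptotically at most $\{2/(4\log2-2)\}^{1/2}<1.61$ times as long as the one based on the true variance.
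\end{rem}

The last result limits what other moment functions can achieve. They need not be monotone, and they may depend on the true $\theta$.

\begin{thm}\label{thm:minimax}
Let $V_\m^*=\inf\sup V_\m(\psi^{(\theta)})$. Here the infimum is over all families $(\psi^{(\theta)})_{0<\theta\le1}$ of admissible weights, and the supremum is over all series that satisfy Condition~(M), with $\theta$ the extremal index of the series. Then
\[
1.93\le V_\db^*\le2,\qquad1.39\le V_\slb^*\le1.5 .
\]
The upper bounds are the worst case values of the root estimator with $p=1/2$.
\end{thm}

\section{Examples: a queue and a second-order chain}\label{sec:ex}

\subsection{Asymptotic variances for the queue}\label{sec:queue}

Let $\lambda>0$ and $\rho=\lambda/(\lambda+1)$. Take independent variables $T_t\sim\Ed(\lambda)$ and $B_t\sim\Ed(\lambda+1)$, $t\in\Z$, and consider the stationary solution of
\begin{equation}\label{eq:queue}
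X_t=(X_{t-1}-T_t)_++B_t .
\end{equation}
These are the sojourn times of successive customers in an M/M/1 queue with traffic intensity $\rho$. The stationary law is $\Ed(1)$.

\begin{prop}\label{prop:queue}
The chain \eqref{eq:queue} satisfies Condition~(M), with
\[
\theta=(1-\rho)^2,\qquad d(z)=1-\theta+\rho^2(3-z).
\]
\end{prop}

The value of $\theta$ is classical; see \cite{Roo88} and \cite{HM97} for the extremal index of queues. The formula for $d$ makes all variances explicit. For instance,
\[
V_\slb(\psi_1)=(4\log2-\tfrac52)(1-\rho^2)+\rho+\rho^2,\qquad V_\slb(\psi_{1/2})=\frac{7+10\rho+7\rho^2}{16}.
\]

\subsection{Asymptotic variances for a second-order chain}\label{sec:second}

Fix $a_1,a_2\in(0,1)$. Given the past, let $X_{t+1}=X_t$ with probability $a_1$ if $X_t\ne X_{t-1}$, and with probability $a_2$ if $X_t=X_{t-1}$. Otherwise, draw $X_{t+1}$ afresh from $\Ed(1)$. The stationary version of this second-order Markov chain repeats i.i.d.\ values a random number of times, a standard device for counterexamples \citep{Smi88}. The run length $K$ satisfies $\Prob(K>j)=a_1a_2^{j-1}$ for $j\ge1$.

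A cluster is a single run. Thus $1/\theta=\E[K]=1+a_1/(1-a_2)$, and $(\xi_1,\xi_2)=(K,KI)$ with an independent Bernoulli$(z)$ variable $I$. It follows that
\begin{equation}\label{eq:second}
d(z)=\theta^2\Var(K)=\theta(1-\theta)\frac{1+a_2}{1-a_2}-(1-\theta)^2 .
\end{equation}
Fix $\theta\in(0,1)$ and set $a_1=(1/\theta-1)(1-a_2)$. The right-hand side of \eqref{eq:second} is strictly increasing in $a_2$. It equals $1-\theta$ at $a_2=1-\theta$, where $a_1=a_2$, and it tends to infinity as $a_2\to1$. So both bounds in \eqref{eq:main} fail for suitable $a_2$.

Since $w_{\psi_\infty}>w_{\psi_1}$, we also have $V_\m(\psi_\infty)-V_\m(\psi_1)\to\infty$ as $a_2\to1$. The advantage of the CFG-estimator in a neighbourhood of $\theta=1$, noted in the conclusion of BJ, therefore needs a structural assumption such as Condition~(M).

\subsection{Regularity conditions}

\begin{prop}\label{prop:reg}
Let $b_n=\lfloor n^{2/3}\rfloor$. The chains of Sections~\ref{sec:queue} and~\ref{sec:second} satisfy items (i) and (iii) of Condition~(M), and Conditions 3.1--3.4 of BJ for every $p>0$.
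\end{prop}

In both examples, the values $V_\m(\psi_p)$ are thus the asymptotic variances of the estimators themselves.

\section{Conclusion}\label{sec:con}

When clusters come from a random walk tail chain, the extremal index determines the variance of each monotone moment estimator up to explicit bounds. The ARMAX model is the most favourable member of this class, and it also shows the CFG-estimator at its best relative to the PML-estimator. A queue in heavy traffic is the least favourable case.

Several questions remain open. The upper bound in \eqref{eq:main} has the best possible factor, but we have not found the largest value of $d(z)$ at a fixed $\theta\in(0,1)$. Accordingly, the threshold in Corollary~\ref{cor:cfg}(b) is not claimed to be optimal. Theorem~\ref{thm:minimax} concerns moment estimators only. It also ignores bias, so it does not conflict with the poor finite-sample results that BJ report for $p<1$.

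\appendix

\section{Proofs of the main results}\label{app:a}

\subsection{Proof of Theorem~\ref{thm:rep}}

Assume Condition~(M). The first two lemmas adapt known facts on tail processes \citep{Seg07,BS09,PS18}. Let $\Pi_{-1},\Pi_{-2},\dots$ be the nonzero terms of $\Theta_{-1},\Theta_{-2},\dots$, continued by zeros.

\begin{lem}\label{lem:two}
We have $\E[A]\le1$. The sequence $(\Pi_{-j})_{j\ge0}$ is independent of $(\Pi_j)_{j\ge0}$ and is distributed as $(\tilde\Pi_j)_{j\ge0}$.
\end{lem}

\begin{proof}
Fix $j\ge1$, $l\ge0$ and a measurable $h\ge0$. For $i\ge1$, let $H(y)$ be $h$ evaluated at the first $j+l+1$ nonzero terms of $y_0,y_1,\dots$ (continued by zeros), multiplied by the indicator that $y_i$ is the $j$th nonzero term of $y_1,y_2,\dots$. Apply \eqref{eq:tc} and sum over $i\ge1$ to get
\[
\E[h(\Pi_{-j},\dots,\Pi_l)\I(\Pi_{-j}>0)]=\E[h(\Pi_0/\Pi_j,\dots,\Pi_{j+l}/\Pi_j)\,\Pi_j].
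\]
Taking $j=1$ and $h=1$ gives $\E[A]\le1$. By \eqref{eq:adj} and independence of the steps, the right-hand side equals $\E[h(\tilde\Pi_j,\dots,\tilde\Pi_1,\Pi_0,\dots,\Pi_l)\I(\tilde\Pi_j>0)]$. As zero is absorbing, these identities determine the joint law.
\end{proof}

From now on we take $\tilde\Pi_j=\Pi_{-j}$. Both walks tend to zero, so $S$ and $\tilde S$ are finite and are attained finitely many times. Put $\tilde c=\Prob(\tilde\Pi_j<1\text{ for all }j\ge1)$.

\begin{lem}\label{lem:size}
We have $\theta=\tilde c\,\Prob(S=1)$. For $(\xi_1,\xi_2)\sim\pi_2^{(z)}$,
\[
\theta\E[\xi_1\xi_2]=\sum_{j\in\Z}\E[1\wedge z\Pi_j],\qquad\theta\E[\xi_1\I(\xi_2>0)]=\E[1\wedge z(S\vee\tilde S)] .
\]
\end{lem}

\begin{proof}
Integrating \eqref{eq:tc} against the Pareto density gives its usual form for the tail process,
\begin{equation}\label{eq:tcy}
\E\big[H\big((Y_{t-i})_t\big)\I(Y_{-i}>1)\big]=\E[H(Y)\I(Y_i>1)] .
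\end{equation}
Let $J$ be the first index at which a sequence exceeds one, and $J^*$ the first index at which it attains its maximum. Then $\mathcal E=\{J(Y)=0\}$.

With $H=\I(J=0,J^*=i)$, formula \eqref{eq:tcy} reads $\Prob(J=-i,J^*=0)=\Prob(J=0,J^*=i)$. Summing over $i\ge0$ gives $\Prob(J^*=0)=\theta$. By Lemma~\ref{lem:two}, this is the first assertion.

Next let $h\ge0$ be shift invariant and take $H=h\,\I(J=0)$. Summing \eqref{eq:tcy} over $i\ge0$ gives
\[
\E[h(Y)]=\theta\,\E\Big[h(Y)\sum_i\I(Y_i>1)\,\Big|\,\mathcal E\Big].
\]
Apply this to $h(y)=\sum_t\I(y_t>1/z)$ and to $h(y)=\I(\sup_ty_t>1/z)$, and use $\Prob(Y_0x>1/z)=1\wedge zx$.
\end{proof}

The next lemma is a form of the Wiener--Hopf factorization; compare \citet[Chapter XII]{Fel71}.

\begin{lem}\label{lem:wh}
For measurable $h\ge0$ on $[0,\infty)$ with $h(0)=0$,
\[
\theta\sum_{j\ge0}\E[h(\Pi_j)]=\E[\tilde S\,h(S/\tilde S)] .
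\]
\end{lem}

\begin{proof}
Define measures on $(0,\infty)$ by
\[
\mu=\sum_{i\ge0}\Prob(\Pi_i\in\cdot\,,\ \Pi_i>\Pi_s\text{ for }0\le s<i),\qquad
\nu=\sum_{l\ge0}\Prob(\Pi_l\in\cdot\,,\ 0<\Pi_s\le1\text{ for }0\le s\le l).
\]
Splitting the path $\Pi_0,\dots,\Pi_j$ at its first maximum gives
\[
\sum_{j\ge0}\E[h(\Pi_j)]=\iint h(xy)\,\mu(\mathrm dx)\,\nu(\mathrm dy).
\]
Splitting the infinite path in the same way shows that $S$ has law $\Prob(S=1)\,\mu$.

Now split $(\tilde\Pi_j)$ at its last maximum, reverse the order of the preceding steps, and apply \eqref{eq:adj}. For measurable $h_0\ge0$, these three operations give
\begin{align*}
\E[\tilde S\,h_0(1/\tilde S)]
&=\tilde c\sum_{l\ge0}\E\big[\tilde\Pi_l\,h_0(1/\tilde\Pi_l)\,\I(\tilde\Pi_l\ge\tilde\Pi_s\text{ for }0\le s\le l)\big]\\
&=\tilde c\sum_{l\ge0}\E\big[\tilde\Pi_l\,h_0(1/\tilde\Pi_l)\,\I(\tilde\Pi_s\ge1\text{ for }0\le s\le l)\big]
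=\tilde c\int h_0\dd\nu .
\end{align*}
The claim follows from the independence of $S$ and $\tilde S$ and from $\theta=\tilde c\,\Prob(S=1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
By \eqref{eq:adj}, $\E[1\wedge z\tilde\Pi_j]=\E[\Pi_j\wedge z]$. Apply Lemma~\ref{lem:wh} to $h(x)=1\wedge zx$ and to $h(x)=x\wedge z$. The index $j=0$ occurs in both sums, so
\[
\theta\sum_{j\in\Z}\E[1\wedge z\Pi_j]=\E[\tilde S\wedge zS]+\E[S\wedge z\tilde S]-\theta z .
\]
By \eqref{eq:d} and Lemma~\ref{lem:size},
\[
d(z)=\E[S\wedge t\tilde S]+\E[\tilde S\wedge tS]-\theta-\E[(S\vee\tilde S)\wedge t].
\]
It remains to insert $(S\vee\tilde S)\wedge t=S\wedge t+\tilde S\wedge t-S\wedge\tilde S\wedge t$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:bound} and~\ref{thm:var} and Corollary~\ref{cor:cfg}}

The following inequality does not require the two walks to be adjoint. The idea is to advance whichever walk is behind until its next record.

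\begin{lem}\label{lem:key}
Let $(\Pi_j)$ and $(\tilde\Pi_j)$ be independent multiplicative random walks started at one, with nonnegative steps of mean at most one. Let $S,\tilde S$ be their suprema and $\kappa=\Prob(S>1)\vee\Prob(\tilde S>1)$. Then, for $x,y>0$ and $t\in(0,\infty]$,
\[
\E[xS\wedge y\tilde S\wedge t-xS\wedge y\wedge t]\le\kappa\,x\,(1-y/t)_+ .
\]
\end{lem}

\begin{proof}
Both walks are nonnegative supermartingales, so the suprema are finite. Fix $t$, let $S_j=\max_{i\le j}\Pi_i$ and $\tilde S_l=\max_{i\le l}\tilde\Pi_i$, and put
\begin{align*}
\Phi_{j,l}(x,y)&=\E[xS_j\wedge y\tilde S_l\wedge t-xS_j\wedge y\wedge t],\\
\tilde\Phi_{j,l}(x,y)&=\E[xS_j\wedge y\tilde S_l\wedge t-x\wedge y\tilde S_l\wedge t].
\end{align*}
We show by induction on $j+l$ that, for all $x,y>0$,
\begin{equation}\label{eq:ind}
\Phi_{j,l}(x,y)\le\kappa x(1-y/t)_+,\qquad\tilde\Phi_{j,l}(x,y)\le\kappa y(1-x/t)_+ .
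\end{equation}
Both left-hand sides vanish for $j=l=0$. Suppose that \eqref{eq:ind} holds for all pairs with a smaller sum.

\emph{Step 1: the first bound for $x\le y$.} Let $\tau=\inf\{i\ge1:\Pi_i>1\}$. If $\tau>j$, then $S_j=1$, and both minima in $\Phi_{j,l}$ equal $x\wedge t$. If $\tau\le j$, then $S_j$ is $\Pi_\tau$ times the maximum of a fresh walk run for $j-\tau$ steps. The induction hypothesis and optional stopping give
\begin{align*}
\Phi_{j,l}(x,y)&=\E[\Phi_{j-\tau,l}(x\Pi_\tau,y)\I(\tau\le j)]\\
&\le\kappa x(1-y/t)_+\E[\Pi_\tau\I(\tau\le j)]\le\kappa x(1-y/t)_+ .
\end{align*}
By symmetry, the second bound in \eqref{eq:ind} holds for $y\le x$.

\emph{Step 2: the first bound for $x>y$.} If $y\ge t$, then $\Phi_{j,l}(x,y)=0$. If $y<t$, then $xS_j\wedge y\wedge t=y$. Using the bound on $\tilde\Phi_{j,l}$ from Step~1,
\[
\Phi_{j,l}(x,y)=\tilde\Phi_{j,l}(x,y)+\E[x\wedge y\tilde S_l\wedge t-y]\le\kappa y(1-x/t)_++\kappa(x\wedge t-y),
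\]
because the last integrand is at most $x\wedge t-y$ and vanishes unless $\tilde S>1$. The right-hand side equals $\kappa(x\wedge t)(1-y/t)$, which is at most $\kappa x(1-y/t)$. By symmetry, the second bound holds for $y>x$.

This proves \eqref{eq:ind}. The integrands are nonnegative, so the lemma follows from Fatou's lemma as $j=l\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Since $S,\tilde S\ge1$, the three expectations in Theorem~\ref{thm:rep} are nonnegative. They all vanish if $S=1$ a.s.\ or $\tilde S=1$ a.s. Otherwise $\Prob(S\wedge\tilde S>1)>0$ by independence. In that case the third expectation is positive for $z<1$, and the first is positive for $z=1$. Moreover, $S=1$ a.s.\ if and only if $\Prob(A>1)=0$. By \eqref{eq:adj}, $\tilde S=1$ a.s.\ if and only if $\Prob(0<A<1)=0$.

Lemma~\ref{lem:key} with $(x,y,t)=(1,1/z,\infty)$ bounds the first expectation by $\kappa$, and by symmetry also the second. With $(x,y,t)=(1,1,1/z)$, it bounds the third by $\kappa(1-z)$. Lemma~\ref{lem:size} gives $\theta\le\Prob(S=1)\Prob(\tilde S=1)$, whence $\kappa\le1-\theta$. Finally, Proposition~\ref{prop:queue} shows that $d(z)/(1-\theta)\to4-z$ for the queue as $\rho\to1$.
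\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
If $\psi\ge0$, then $w_\psi\ge0$, and $\int_0^1w_\psi=\iint(x\wedge y)\psi(x)\psi(y)\dd x\dd y$ is finite by admissibility. Insert the bounds of Theorem~\ref{thm:bound} into \eqref{eq:V}. For the ARMAX process, $A\equiv1-\theta$ and hence $d\equiv1-\theta$. For the queue, $d(z)\to4-z$ uniformly as $\rho\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cfg}]
By \eqref{eq:V} and Example~\ref{ex:table},
\[
V_\m(\psi_\infty)-V_\m(\psi_1)=-\delta_\m+\int_0^1d(z)\frac{2(1+z^2)}{(1+z)^3}\dd z .
\]
By Theorem~\ref{thm:bound} and Table~\ref{tab}, the integral lies between $(1-\theta)(2\log2-1/2)$ and $(1-\theta)(14\log2-13/2)$. The ARMAX process attains the lower value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bounds follow from Theorem~\ref{thm:var} with $\psi=\psi_{1/2}$. For the lower bounds, consider the queue and any admissible $\psi$. A change of variables gives
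\begin{equation}\label{eq:double}
\int_0^1d(z)w_\psi(z)\dd z=\int_0^\infty\!\!\int_0^\infty(x\wedge y)\,d\Big(\frac{x\wedge y}{x\vee y}\Big)\psi(x)\psi(y)\dd x\dd y .
\end{equation}
Admissibility justifies this and the uses of Fubini's theorem below. Put
\[
\bar\varphi(s)=\frac1{s^2}\int_0^su\varphi(u)\dd u=\frac12\int_0^\infty\Big(1\wedge\frac xs\Big)^2\psi(x)\dd x .
\]
For $x\le y$, direct integration shows that
\[
x=\int_0^\infty\I(s<x)\I(s<y)\dd s,\qquad x\Big(3-\frac xy\Big)=\frac32\int_0^\infty\Big(1\wedge\frac xs\Big)^2\Big(1\wedge\frac ys\Big)^2\dd s .
\]
By Proposition~\ref{prop:queue}, the expression in \eqref{eq:double} therefore equals $(1-\theta)\int\varphi^2+6\rho^2\int\bar\varphi^2$. Since $g_\m\ge1$ and $1-\theta\ge\rho^2$,
\begin{equation}\label{eq:Q}
V_\m(\psi)=\int(g_\m-\theta)\varphi^2+6\rho^2\int\bar\varphi^2\ge\rho^2Q,\qquad Q=\int g_\m\varphi^2+6\int\bar\varphi^2 .
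\end{equation}

We bound $Q$ by duality. Suppose that $g_\m(u)\ge e^{\eta u}/\gamma$ for constants $\eta,\gamma>0$. Let $h(u)=\frac34e^{-\eta u/2}$ and $h_1(u)=h(u)-uh'(u)$. Since $(h(s)/s)'=-h_1(s)/s^2$, we have $\int h_1\bar\varphi=\int h\varphi$. By the Cauchy--Schwarz inequality,
\[
1=\Big\{\int(1-h)\varphi+\int h_1\bar\varphi\Big\}^2
\le Q\Big\{\gamma\int_0^\infty(1-h(u))^2e^{-\eta u}\dd u+\frac16\int h_1^2\Big\}
=Q\Big\{\frac{9\gamma}{32\eta}+\frac{15}{64\eta}\Big\}.
\]
Thus $Q\ge64\eta/(18\gamma+15)$.

For disjoint blocks, take $\eta=\gamma=1$ to get $Q\ge64/33>1.93$. For sliding blocks, Jensen's inequality for the density $3s^2$ on $[0,1]$ gives
\[
g_\slb(u)=\int_0^1\frac{2e^{su}}{3s}\,3s^2\dd s\ge\frac23\,e^{1/3}e^{3u/4}.
\]
We may take $\eta=3/4$ and $\gamma=1.08$, and obtain $Q\ge48/34.44>1.39$. Neither bound depends on $\psi$, so the theorem follows from \eqref{eq:Q} as $\rho\to1$. \qed

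\section{Auxiliary results}\label{app:b}

\subsection{Proof of Lemma~\ref{lem:V}}

Appendices A and B of BJ show that the average of the $f(\hat Z_i)$, centered at the $\Ed(\theta)$-mean of $f$ and multiplied by $\sqrt{k_n}$, has a centered normal limit. Written in terms of survival functions, the second moments given there are those of
\[
\int_0^\infty f'(x)\{\theta e^{-\theta x}e(x)+e^*(x)\}\dd x .
\]
Here $e$ is the limit of the tail empirical process, and $e^*$ stands for the empirical survival function of the block maxima when $F$ is known. For $x\le y$ and $(\xi_1,\xi_2)\sim\pi_2^{(x/y)}$, the covariances are
\begin{align*}
\Cov(e(x),e(y))&=\theta y\E[\xi_1\xi_2], &
\Cov(e(y),e^*(x))&=-\theta y\,e^{-\theta x}\E[\xi_1\I(\xi_2>0)],\\
\Cov(e(x),e^*(y))&=-xe^{-\theta y}, &
\Cov(e^*(x),e^*(y))&=e^{-\theta(x+y)}\int_0^{\theta x}g_\m(u)\dd u .
\end{align*}
The last expression equals $e^{-\theta y}-e^{-\theta(x+y)}$ for disjoint blocks. For sliding blocks it equals $2\int_0^1\{e^{-\theta(sx+y)}-e^{-\theta(x+y)}\}\dd s$.

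Put $\mathbb G(u)=\theta e(u/\theta)+e^ue^*(u/\theta)$. Adding the four terms gives
\[
\Cov(\mathbb G(u),\mathbb G(v))=u\,d(u/v)+\int_0^u\{g_\m(s)-1\}\dd s,\qquad u\le v .
\]
The $\Ed(\theta)$-mean of $f$ has derivative $-\int_0^\infty xf'(x)e^{-\theta x}\dd x$ with respect to $\theta$. By the delta method and \eqref{eq:psi}, the limit of $\sqrt{k_n}(\hat\theta/\theta-1)$ is distributed as $-\int\mathbb G\,\psi$. By \eqref{eq:double} and Fubini's theorem, its variance is $V_\m(\psi)$. \qed

\subsection{Proof of Proposition~\ref{prop:queue}}

Here $W_t=e^{X_t}$. Given $X_0>u$, the probability that the positive part in \eqref{eq:queue} has any effect during a fixed number of steps tends to zero as $u\to\infty$. So items (i) and (ii) of Condition~(M) hold with $A=e^{B_1-T_1}$. Item (iii) is part of Proposition~\ref{prop:reg}.

The density of $\log A$ is a constant times $e^{-(\lambda+1)x}\I(x>0)+e^{\lambda x}\I(x\le0)$. By \eqref{eq:adj}, $\tilde A$ has the same law as $A$. The variable $\log S$ is distributed as the stationary waiting time $(X_0-T_1)_+$, so
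\[
\Prob(S>s)=\Prob(\tilde S>s)=\rho/s,\qquad s\ge1 .
\]
The steps have a density, so $\tilde c=1-\rho$, and Lemma~\ref{lem:size} gives $\theta=(1-\rho)^2$. In Theorem~\ref{thm:rep}, each of the first two expectations equals $\int_t^\infty(\rho/s)(\rho t/s)\dd s=\rho^2$. The third equals $\int_1^t(\rho/s)^2\dd s=\rho^2(1-z)$. \qed

\subsection{Proof of Proposition~\ref{prop:reg}}

Both chains have $\Ed(1)$ margins. Condition numbers refer to BJ, and we take $\delta=1$ in their moment conditions. The constants $c,C>0$ may depend on the chain. Let $\mathcal F_t=\sigma(X_s:s\le t)$ and $G_u(x)=e^{(x-u)/2}\I(x>u)$, so that $\E[G_u(X_0)]=2e^{-u}$ for $u\ge0$.

\medskip\noindent\emph{Step 1: three properties shared by the two chains.}
\begin{enumerate}
\item[(P1)] For some $r<1$ and all $u,j\ge0$, we have $\E[G_u(X_j)\mid\mathcal F_0]\le r^je^{(X_0-u)/2}+2e^{-u}$.
\item[(P2)] The $\beta$-mixing coefficients decay geometrically.
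\item[(P3)] The series regenerates in i.i.d.\ cycles, whose length has an exponential moment and mean $L$. A cycle exceeds $u\ge0$ with probability $q(u)$, where $\theta Le^{-u}\le q(u)\le\theta Le^{-u}(1+Ce^{-u})$.
\end{enumerate}
In (P3), $\theta$ stands for $(1-\rho)^2$ or $1/\E[K]$. Step~3 confirms that this is the extremal index.

For the second-order chain, take $r=a_1\vee a_2$. At each step a fresh value is drawn with conditional probability at least $1-r$. This gives (P1), and (P2) follows by coupling two copies at a common fresh draw. The runs are cycles with $L=\E[K]$ and $q(u)=e^{-u}$.

For the queue, take $r=\E[e^{(B_1-T_1)/2}]=\lambda(\lambda+1)/(\lambda+\frac12)^2<1$. Let $X^0_j\le X_j$ solve \eqref{eq:queue} from $X_0^0=0$. This solution is independent of $\mathcal F_0$, and
\[
X_j=\Big\{X_0+\sum_{i=1}^j(B_i-T_i)\Big\}\vee X_j^0 .
\]
As $G_u$ is nondecreasing, (P1) follows. Markov's inequality gives $\Prob(X_j\ne X_j^0)\le2r^j$. The two solutions stay together once they meet, which proves (P2).

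The cycles of the queue are its busy periods. Their length exceeds $j$ with probability at most $r^j$ and has mean $L=1/(1-\rho)$. Within a busy period, consider alternately $e^{x}$, with $x$ the waiting time before taking the positive part, and $\rho e^{x}$, with $x$ the sojourn time. This sequence is a martingale started at one. Stop it when a sojourn time exceeds $u$ or the period ends. The overshoot is $\Ed(\lambda+1)$ in the first case, and the undershoot is $\Ed(\lambda)$ in the second. Optional stopping gives $1=q(u)e^u+\{1-q(u)\}\rho$. Hence $q(u)=(1-\rho)/(e^u-\rho)$, which proves (P3).

\medskip\noindent\emph{Step 2: mixing, clusters and counts.}
Condition 3.1(iii) asks for a polynomial mixing rate, for $k_n=o(b_n^2)$, and for $k_n\alpha(\ell_n)\to0$ along some $\ell_n=o(b_n^{2/3})$. It holds by (P2) with $\ell_n=\lceil\log^2n\rceil$. Condition 3.4(i), a polynomial bound on $b_n$ in terms of $k_n$, holds because $b_n\sim k_n^2$.

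By (P1) and stationarity, $\Prob(X_{\pm j}>u\mid X_0>u)\le2r^j+2e^{-u}$. This gives \eqref{eq:ac} with $r_n=b_n$, and in particular its one-sided version, Condition 3.1(vi). The spectral tail process of the queue was identified above. For the second-order chain it is the indicator of the run containing time zero. Item (iii) of Condition~(M) follows, and with it the existence of the cluster laws required in Condition 3.1(i).

Let $0\le x_1\le x_2\le n$ and $u=\log(n/x_2)$. Let $N$ count the indices $t\le n$ with $x_1\le ne^{-X_t}<x_2$. On $\{X_s>u\}$, (P1) gives
\[
\sum_{t=s}^n\E[G_u(X_t)\mid\mathcal F_s]\le D\,G_u(X_s),\qquad D=\frac1{1-r}+2x_2 .
\]
Expand $N^l$ over ordered indices, bound the indicators by $G_u$, and apply this inequality $l-1$ times, starting from the last index. For $l=2,3$ we get
\begin{equation}\label{eq:mom}
\E[N^l]\le l!\,D^{l-1}\int_{x_1}^{x_2}(x_2/x)^{1/2}\dd x\le2\,l!\,D^{l-1}(x_2-x_1).
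\end{equation}
For $l=3$ and bounded $x_2$, this is the increment bound in Condition 3.1(ii); values $x_i>n$ may be replaced by $n$. For $l=2$ and $x_1=0$, it is the variance bound in Condition 3.1(iv).

\medskip\noindent\emph{Step 3: the law of $Z_{1:b}$.}
We claim that, for all $x>0$,
\begin{equation}\label{eq:Z}
\Prob(Z_{1:b}\le x)\le x,\qquad\Prob(Z_{1:b}>x)\le Ce^{-cx},\qquad|\Prob(Z_{1:b}>x)-e^{-\theta x}|\le Cb^{-1/3}.
\end{equation}
The first inequality is a union bound. For the others we may assume $x<b$, and we write $q=q(\log(b/x))$. Outside an event of probability at most $Ce^{-cb}$, the block contains the first $\lfloor b/(2L)\rfloor$ complete cycles. Since $q\ge\theta Lx/b$ and $x<b$, the second inequality follows.

For the third, let $n_\pm=\lceil b/L\pm b^{2/3}\rceil$. By Bernstein's inequality, the following hold outside an event of probability at most $C\exp(-cb^{1/3})$. The initial incomplete cycle has length at most $b^{1/3}$, the next $n_-$ cycles end within the block, and the next $n_+$ cycles reach beyond it. Hence
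\[
(1-q)^{n_+}-xb^{-2/3}-Ce^{-cb^{1/3}}\le\Prob(Z_{1:b}>x)\le(1-q)^{n_-}+Ce^{-cb^{1/3}} .
\]
Uniformly in $x\le b^{1/3}$, (P3) gives $-n_\pm\log(1-q)=\theta x\{1+O(b^{-1/3})\}$. This proves the third inequality for such $x$. For larger $x$ it follows from the second.

The first two bounds in \eqref{eq:Z} show that all positive moments of $Z_{1:b}$ and of $|\log Z_{1:b}|$ are bounded in $b$, which gives Condition 3.2. Condition 3.1(v) asks that all $2k_n$ half-block maxima of $(U_t)$ exceed any fixed level below one, with probability tending to one. It follows from the second bound. For each moment function of BJ, the difference between $\E[f(Z_{1:b})]$ and its limit is at most
\[
C\int_0^\infty|f'(x)|\,\big(b^{-1/3}\wedge x\wedge e^{-cx}\big)\dd x=o(b^{-1/4})=o(k_n^{-1/2}),
\]
which is the bias Condition 3.3. Condition 3.4(iv) asks for an error $o(k_n^{-1/2}/\log n)$ in the exponential approximation near zero. It follows from the third bound in \eqref{eq:Z}.

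\medskip\noindent\emph{Step 4: the tail empirical process.}
For $0\le x\le b$, let $e_n(x)=k_n^{-1/2}\sum_{t\le n}\{\I(U_t>1-x/b)-x/b\}$. For Conditions 3.4(ii) and (iii), it suffices to show that $e_n(x)/x^{1/4}$ converges weakly on $[0,1]$, and that $\sup_{x_0\le x\le b}|e_n(x)|/x=o_\Prob(\sqrt{k_n})$ for every $x_0>0$.

Treat odd and even blocks separately. By (P2) and the coupling lemma of \cite{Ber79}, each family agrees with an i.i.d.\ family of blocks outside an event of probability at most $k_n\beta(b)\to0$. Let $e_n^\circ$ be the process computed from the coupled blocks. The number of exceedances of $1-x/b$ in a block increases with $x$. For $x\le y$, these functions of the block thus form a VC-subgraph class of index two. By \eqref{eq:mom}, its envelope has second moment at most $C(y+y^2)$.

For such a class, the expected supremum of the empirical process is at most a universal constant times the $L^2$-norm of the envelope \citep[Theorems 2.6.7 and 2.14.1]{VW96}. An incomplete last block contributes at most $2y$. Therefore
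\[
\E\Big[\sup_{x\le y}|e_n^\circ(x)|\Big]\le C(y+y^2)^{1/2}.
\]
Summing over dyadic intervals gives, for $\varepsilon\le1$,
\[
\E\Big[\sup_{0<x\le\varepsilon}\frac{|e_n^\circ(x)|}{x^{1/4}}\Big]\le C\varepsilon^{1/4},\qquad
\E\Big[\sup_{x_0\le x\le b}\frac{|e_n^\circ(x)|}{x}\Big]=O(\log b).
\]
The second estimate proves Condition 3.4(iii). Under Condition 3.1, $e_n$ converges weakly on $[0,1]$ to a continuous Gaussian process \citep[Theorem 4.1]{Rob09}. Together with the first estimate, this gives the weighted convergence in Condition 3.4(ii). \qed

\end{document}
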